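# Identification of Causal Effects Defined by a Fixed Shift Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

A shift intervention replaces a treatment by a known function of its natural value. Existing graphical criteria for shift interventions address whether the responses to all shift functions are identified at once. When they fail, the response to the particular shift under study may still be identified.

We give a necessary and sufficient condition for each fixed shift. It covers deterministic and randomized shifts, discrete and continuous variables, and any hidden variable DAG. It applies to shift interventions as policies (SIPs), shift interventions on the treated (SITs), and mixtures of the two. Each shift enters only through four elementary properties, given which the condition is checked in polynomial time. When it holds we give an identifying functional. When it fails, no nontrivial mean of a single outcome is identified, and in discrete models identification fails at almost every parameter value.

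## 1 INTRODUCTION

Many causal questions concern a modification of current practice, such as raising every dose by one unit. The assigned treatment then depends on the treatment a unit would otherwise have received. Such interventions were studied by Robins et al. (2004), Haneuse and Rotnitzky (2013), and Richardson and Robins (2013). Sufficient conditions for identifying their effects continue to be refined (Díaz et al., 2026; Stoltenberg et al., 2026).

Sani, Lee and Shpitser (2020) distinguished SIPs from SITs and gave graphical criteria for both in models with hidden variables. Weber et al. (2020) extended SITs to policies that read other natural values. The completeness results of Sani et al. concern *unrestricted* shift functions: their counterexamples choose the shift and enlarge the state spaces. They leave restricted classes of shifts open.

General counterfactual algorithms (Shpitser and Pearl, 2007; Correa et al., 2021) do not settle this question. The response to a fixed shift is a weighted sum of counterfactual probabilities, and failure on a summand does not show that the sum is unidentified.

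In this paper we characterize identification for a single given shift on given state spaces. This also settles every restricted class of shifts. The answer depends on more than the graph. In one four-variable graph, the effect of exchanging the two values of a binary treatment is identified, while the effect of a capped increase of a ternary treatment is not.

We build on several earlier ideas. Two of our conditions are versions of the recanting witness and recanting district criteria (Avin et al., 2005; Shpitser, 2013). Our functional extends the observation that, for a binary treatment, the effect of treatment on the treated is determined by the interventional and observed distributions (Pearl, 2009; Shpitser and Pearl, 2009). Our counterexamples perturb laws of response functions (Balke and Pearl, 1994) along bidirected-connected sets, in the manner of the tangent space analysis of Evans (2018). Our reduction from sets of treatments to single treatments has an analogue for ordinary interventions in Witter et al. (2026).

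## 2 PRELIMINARIES

Consider a structural causal model with independent noises on a DAG $\mathcal G(V\cup H)$. The variables $X_v$, $v\in V$, are observed. Those in $H$ are hidden and have unrestricted state spaces.

The *latent projection* $\mathcal G$ has an edge $i\to v$ if the DAG has a directed path from $i$ to $v$ with hidden interior. It has an edge $i\leftrightarrow v$ if some hidden vertex has such paths to both. Parents, children and ancestors refer to $\mathcal G$, and a vertex is its own ancestor. "First", "last" and "after" refer to a fixed topological order.

A nonempty set is *connected* if the bidirected edges within it connect it. The *districts* $\mathcal D(\mathcal G_T)$ of the induced subgraph $\mathcal G_T$ are the maximal connected subsets of $T$.

Substituting out the hidden variables gives $X_v=R_v(X_{\mathrm{pa}(v)})$, where $R_v$ is a random *response function*. Let $U$ collect the noises of the hidden vertices. The $R_v$ are independent given $U$, and two vertices not joined by a bidirected edge depend on disjoint components of $U$.

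Each state space $\mathfrak X_v$ is a fixed standard Borel space with a reference probability measure $m_v$ that is not a point mass. We consider models in which:

- given $U$, each $R_v(z)$ has a jointly measurable density $p_v(a\mid z,U)$ with respect to $m_v$;
- the observed density is positive almost everywhere.

On finite spaces we take $m_v$ uniform, so the first requirement is vacuous. A quantity is *identified* if it agrees in any two such models with the same observed distribution.

### Shift Interventions and Targets of Inference

Fix disjoint sets $A,Y\subseteq V$ with $Y\ne\emptyset$. A *shift* of $i\in A$ is a known Markov kernel $K_i(dc\mid a)$ on $\mathfrak X_i$ satisfying the overlap condition $m_iK_i\ll m_i$. A shift function $f_i$ corresponds to $K_i(\cdot\mid a)=\delta_{f_i(a)}$. For $i\notin A$, put $K_i(\cdot\mid a)=\delta_a$.

We use four properties, each understood up to $m_i$-null sets.

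- $K_i$ is the *identity* if $K_i(\cdot\mid a)=\delta_a$.
- $K_i$ is *constant* if $K_i(\cdot\mid a)$ does not depend on $a$.
- $K_i$ is *affine* if $K_i(\cdot\mid a)=\lambda_i\delta_a+\mu_i$ for some real $\lambda_i$ and finite signed measure $\mu_i$.
- $i$ is *binary* if $m_i$ is carried by two points.

Identity and constant kernels are affine, as is every kernel on a binary variable. For instance, the swap $a\mapsto1-a$ has $\lambda=-1$ and $\mu=\delta_0+\delta_1$.

Represent the kernels by random maps $\varphi_i$ with $\varphi_i(a)\sim K_i(\cdot\mid a)$, independent of each other and of the model. Take $\varphi_i$ to be the identity map or a random constant map when $K_i$ is the identity or constant.

Let $J\subseteq A$ be the treatments whose shift reads the factual value. Define recursively

$$X'_v=R_v(\tilde X_{\mathrm{pa}(v)}),\qquad 
\tilde X_i=\begin{cases}\varphi_i(X_i),& i\in J,\\ \varphi_i(X'_i),& i\notin J.\end{cases}\tag{1}$$

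The response is $Y(K)\equiv X'_Y$. SIPs are the case $J=\emptyset$, and SITs are the case $J=A$.

Our targets are the distribution $p(Y(K))$ and the mean

$$\theta=\mathbb E[h(Y(K))],\qquad h(a_Y)=\prod_{v\in Y}h_v(a_v),$$

where the $h_v$ are any fixed bounded measurable functions, none almost everywhere constant.

## 3 IDENTIFICATION UNDER FULL OBSERVABILITY

We first record which variables are needed in each of the two worlds of (1).

- $N_1$ is the smallest set that contains $Y$ and contains every parent $i\notin J$ of a member for which $K_i$ is not constant.
- $N_0$ is the set of ancestors of those $i\in J$ that have a nonconstant kernel and a child in $N_1$.

Call $v$ *affected* if it has a parent whose kernel is not the identity, or an affected parent outside $J$. By induction, an unaffected vertex receives the same inputs in both worlds. Let $S$ be the set of affected members of $N_1$, and let $Y^*=N_0\cup N_1$.

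**Theorem 1** *Suppose $H=\emptyset$. Each of $p(Y(K))$ and $\theta$ is identified if and only if $S\cap N_0=\emptyset$. In that case*

$$\theta=\int h(a_Y)\prod_{v\in Y^*}p(a_v\mid z_v)\prod_{i\in V}K_i(dc_i\mid a_i)\,m_i(da_i),$$

*where $z_v=c_{\mathrm{pa}(v)}$ for $v\in S$ and $z_v=a_{\mathrm{pa}(v)}$ otherwise.*

For example, consider a SIT in $A_1\to Y_1\to A_2\to Y_2$ with both $Y_1$ and $Y_2$ as outcomes. If the first shift is not the identity and the second is not constant, then $Y_1\in S\cap N_0$ and the response is not identified. The path conditions in Theorems 2 and 4 of Sani et al., read literally, miss this case because their paths stop at $Y_1$.

## 4 IDENTIFICATION WITH HIDDEN VARIABLES

For $D\subseteq V$, define the kernel

$$q_D(x)=\mathbb E\prod_{v\in D}p_v(x_v\mid x_{\mathrm{pa}(v)},U).$$

Adapting Shpitser and Pearl (2006), call $(D,F)$ a *hedge* if $D\subsetneq F$ are connected and every vertex of $F\setminus D$ has a child in $F$. A connected set $D$ is *intrinsic* if there is no hedge $(D,F)$. Kernels of intrinsic sets are identified (Tian and Pearl, 2002); the Supplement recalls how.

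The ID algorithm succeeds for $p(Y\mid\mathrm{do}(C))$ exactly when the ancestors of $Y$ in $\mathcal G_{V\setminus C}$ induce a subgraph with only intrinsic districts. Our criterion for SIPs can be stated in these terms.

**Theorem 2** *Let $J=\emptyset$, and let $C$ be the set of treatments with constant kernels, so that $Y^*$ is the set of ancestors of $Y$ in $\mathcal G_{V\setminus C}$. Let $B$ be the set of treatments in $Y^*$ that have a non-identity kernel and a child in their own district of $\mathcal G_{Y^*}$. Each of $p(Y(K))$ and $\theta$ is identified if and only if*

- *$K_i$ is affine for every $i\in B$, and*
- *the ID algorithm succeeds for $p(Y\mid\mathrm{do}(C))$ and for $p(Y\mid \mathrm{do}(C\cup\{i\}))$ for every $i\in B$.*

As an example, take the napkin graph $W\to Z\to A\to Y$ with $W\leftrightarrow A$ and $W\leftrightarrow Y$. The treatment has a child in its own district, so the criterion of Sani et al. fails. But $\{Y\}$ is intrinsic, so the response is identified exactly when $K$ is affine. For discrete variables, and any $z$,

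$$p(Y(K)=y)=\lambda\,p(y)+\sum_c\mu(c)\,\frac{\sum_wp(y,A=c\mid z,w)p(w)}{\sum_wp(A=c\mid z,w)p(w)}.$$

This covers the binary swap, and rerandomizing a random fraction of units. It excludes $a\mapsto\min(a+1,2)$ on $\{0,1,2\}$.

The general criterion needs more notation. Call an edge $i\to v$ *dead* if $v\in S$ and $K_i$ is constant, and *live* otherwise. Let $B$ be the set of $i\in Y^*$ that have a non-identity kernel and a child in $S$ within their own district of $\mathcal G_{Y^*}$. For $E\subseteq B$, let $Y^*_E$ consist of $Y$ and all vertices with a directed path to $Y$ that uses only live edges and contains no vertex of $E$. The conditions are:

- **(I)** $S\cap N_0=\emptyset$.
- **(II)** If $K_i$ is not the identity, the children of $i$ in any one district of $\mathcal G_{Y^*}$ are all in $S$ or all outside $S$.
- **(III)** Every $i\in B$ is binary, or else has an affine kernel and no child in $Y^*\setminus S$.
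- **(IV)** For every $E\subseteq B$ with $|E|\le1$, all districts of $\mathcal G_{Y^*_E}$ are intrinsic.

To write the functional, give each vertex $i$ a value $a_i$, an unshifted output $s_i$ and a shifted output $c_i$, linked by

$$k_i(ds,dc\mid a)=\delta_a(ds)K_i(dc\mid a).$$

A child $v$ reads $z_{iv}=c_i$ if $v\in S$, and $z_{iv}=s_i$ otherwise. Write $z_v=(z_{iv})_{i\in\mathrm{pa}(v)}$.

Under (III), split $k_i=k_i^0+k_i^1$ for each $i\in B$ as follows.

- If $i$ has no child in $Y^*\setminus S$, discard the coordinate $s_i$ and put $k_i^0=\mu_i$ and $k_i^1=\lambda_i\delta_a$.
- Otherwise $i$ is binary, say with values $0,1$. Put $k_i^0(s,c)=k_i(s,c\mid1-c)$ and $k_i^1=k_i-k_i^0$.

In both cases $k_i^0$ does not depend on $a$, and $k_i^1$ is carried by $\{c=a\}$. Let $k_i^E$ be $k_i^0$ for $i\in E$, $k_i^1$ for $i\in B\setminus E$, and $k_i$ for $i\notin B$.

**Theorem 3** *Fix the DAG, the state spaces, the shifts $K$, the set $J$ and the function $h$. The following are equivalent: $p(Y(K))$ is identified; $\theta$ is identified; conditions (I)–(IV) hold. When they hold,*

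$$\theta=\sum_{E\subseteq B}\int h(a_Y)\prod_{D\in\mathcal D(\mathcal G_{Y^*_E})}q_D(x^D)\prod_{i\in V}k_i^E(ds_i,dc_i\mid a_i)\,m_i(da_i).\tag{2}$$

*Here $x^D$ assigns $a_v$ to each $v\in D$ and $z_{iv}$ to each parent $i$ of such a $v$; these assignments agree almost everywhere. Given the four properties of each treatment, (I)–(IV) can be checked in time polynomial in $|V|$.*

For example, take $A_1\to A_2\to Y$ with $A_1\leftrightarrow A_2$. For a SIT we have $S\subseteq\{Y\}$ and $B=\emptyset$, and every response is identified. So a child in a treatment's own district is harmless if it reads only the unshifted value. The second condition in Theorem 4 of Sani et al. excludes this graph.

### A Note On Completeness

For deterministic SIPs, we can list all shift functions that can escape the unrestricted criterion.

**Corollary 1** *A shift function is affine if and only if it is the identity, a constant, or the swap on a binary variable. If no $f_i$ is of these kinds, the response to the SIP $f$ is identified if and only if no treatment has a child in its own district of the subgraph induced by the ancestors of $Y$.*

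Thus the condition in Theorem 3 of Sani et al. is already necessary for any one family of additive shifts $a\mapsto a+\delta_i$, $\delta_i\neq0$, on the real line with Gaussian reference measures.

Nor is failure of identification confined to special distributions.

**Theorem 4** *Suppose all state spaces are finite and the hidden vertices have no parents. Fix any finite hidden state spaces. Parameterize models by the laws of the hidden variables and the conditional laws of each $R_v$ given its hidden parents. If (I)–(IV) do not all hold, then at Lebesgue-almost every parameter, the values of $\theta$ compatible with the observed distribution contain an open interval around the true value.*

The competing models may have larger hidden state spaces, as the definition of identification allows. "Almost every" cannot be replaced by "every". In $A\to M\to Y$ with $A\leftrightarrow M$, every response equals $p(Y)$ whenever $Y$ is independent of $M$.

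### Differences Between SITs and SIPs

Add a second treatment to the napkin graph, with edges $A\to A_2\to Y$ and a nonconstant shift. Suppose the shift of $A$ is not the identity. The SIP is identified exactly when the shift of $A$ is affine.

For the SIT, $A\in B$ has the child $A_2\in Y^*\setminus S$. The SIT is therefore identified exactly when $A$ is binary, even if $A$ is simply set to a constant.

## 5 CONCLUSIONS

We characterized identification of the response to any fixed shift intervention under positivity and overlap. Beyond the graph and the choice of $J$, the answer depends only on which shifts are the identity, constant or affine, and on which treatments are binary. We have not treated shifts that also read other covariates, or efficient estimation of (2).

## References

C. Avin, I. Shpitser, and J. Pearl. Identifiability of path-specific effects. *IJCAI*, 2005.

A. Balke and J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. *UAI*, 1994.

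J. D. Correa, S. Lee, and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*, 2021.

I. Díaz, N. T. Williams, P. Morzywołek, and K. E. Rudolph. Modified treatment policies that depend on the sequence of natural treatment values. arXiv:2605.24167, 2026.

R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

S. Haneuse and A. Rotnitzky. Estimation of the effect of interventions that modify the received treatment. *Statistics in Medicine*, 32, 2013.

J. Pearl. *Causality*. Cambridge University Press, 2nd edition, 2009.

T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs). CSSS Working Paper 128, University of Washington, 2013.

J. M. Robins, M. A. Hernán, and U. Siebert. Effects of multiple interventions. In *Comparative Quantification of Health Risks*. WHO, 2004.

N. Sani, J. J. R. Lee, and I. Shpitser. Identification and estimation of causal effects defined by shift interventions. *UAI*, PMLR 124:949–958, 2020.

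I. Shpitser. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science*, 37, 2013.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

I. Shpitser and J. Pearl. What counterfactuals can be tested. *UAI*, 2007.

I. Shpitser and J. Pearl. Effects of treatment on the treated: identification and generalization. *UAI*, 2009.

C. Stoltenberg, T. S. Richardson, J. M. Robins, and M. J. Stensrud. Causal identification that leverages context. arXiv:2612.44901, 2026.

J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

N. Weber, L. Boyles, and S. Zarar. Identifying the causal effects of cross-world policies. *NeurIPS Workshop on Causal Discovery and Causality-Inspired Machine Learning*, 2020.

R. T. Witter, Á. Parafita, T. Garriga, M. Muschalik, F. Fumagalli, A. Brando, and L. Rosenblatt. Exactly computing do-Shapley values. arXiv:2602.07203, 2026.

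## 6 Supplement

Part A proves two basic lemmas. Part B constructs observationally equivalent models and reduces necessity to finite state spaces. Part C proves the theorems.

### 6.1 A. Intrinsic Kernels and Evaluation of the Response

**Lemma 1** (Tian and Pearl, 2002) *If $D$ is intrinsic, $q_D$ is identified almost everywhere. Whether a connected set is intrinsic can be decided in polynomial time.*

*Proof:* The observed density is $q_V$. Every $q_F$ is finite almost everywhere, and positive wherever $q_V$ is.

Suppose $q_F$ is identified. If $v\in F$ has no child in $F$, then $q_{F\setminus\{v\}}=\int q_F\,dm_v$ is identified. Hence so are the kernels of the initial segments $F_{\le v}$ and $F_{<v}$. Kernels factorize over districts, so for a district $F'$ of $\mathcal G_F$ we obtain

$$q_{F'}=\prod_{v\in F'}q_{F_{\le v}}/q_{F_{<v}}.$$

Start from $F=V$. Repeatedly pass to the district containing $D$, or delete a childless vertex outside $D$. These steps retain every hedge over $D$, and they stop at $D$ or at a hedge. So they reach $D$ exactly when $D$ is intrinsic. □

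**Lemma 2** *Assume (I).*

*(a) Every live edge into $Y^*$ starts in $Y^*$, and every vertex of $Y^*\setminus Y$ has a live edge into $Y^*$. Thus $Y^*_\emptyset=Y^*$.*

*(b) Let $(Z_v)_{v\in V}$ satisfy $Z_v=R_v(z_v)$ for $v\in Y^*$, where $z_{iv}=\varphi_i(Z_i)$ if $v\in S$ and $z_{iv}=Z_i$ otherwise. Then $Z_v=X_v$ on $N_0$ and $Z_v=X'_v$ on $N_1$.*

*Proof:* (a) The set $N_0$ contains the parents of its members. If $i\to v\in N_1$ is live, then $K_i$ is nonconstant, since it is the identity when $v\notin S$. So $i\in Y^*$.

A vertex of $Y^*\setminus Y$ either has a nonconstant kernel and a child in $N_1$, or has a child in $N_0$. Both edges are live, the second by (I).

(b) Use induction along the order. If $v\in N_0$, then $v\notin S$ and its parents are in $N_0$, so $Z_v=X_v$.

Let $v\in N_1$. For each parent $i$, either $\varphi_i$ is constant, or $i\in J\cap N_0$, or $i\in N_1\setminus J$. In each case $\varphi_i(Z_i)=\tilde X_i$. If $v\notin S$, all these $\varphi_i$ are the identity. So in all cases $z_{iv}=\tilde X_i$, and $Z_v=X'_v$. □

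### 6.2 B. Observationally Equivalent Models

Until Lemma 4, each $\mathfrak X_v$ is finite, of size $n_v\ge2$.

Let $\mathcal M_v$ be the space of signed measures on the functions $r_v:\mathfrak X_{\mathrm{pa}(v)}\to\mathfrak X_v$. Let $\mathcal C_v$ be the subspace of *centered* measures, those of total mass zero. Write $\mathcal M_F$ and $\mathcal C_F$ for tensor products over $v\in F$.

With $w(r)=\mathbb E[h(Y(K))\mid R=r]$, we have $\theta=\langle w,Q\rangle$, where $Q$ is the law of $R$.

For $\Gamma\in\mathcal M_F$, define

$$\hat\Gamma\big((a_v,z_v)_{v\in F}\big)=\Gamma\{r:r_v(z_v)=a_v\text{ for all }v\in F\},$$

treating all the $z_{iv}$ as separate arguments. The *diagonal* $d\Gamma(x)$ is obtained by setting $a_v=x_v$ and $z_{iv}=x_i$. Then $dQ$ is the observed distribution, and $d(\Gamma\otimes\Gamma')=d\Gamma\cdot d\Gamma'$.

We repeatedly use the following fact:

> (∗) Any function of $(a_v,z_v)_{v\in F}$ that sums to zero in each $a_v$ equals $\hat\Gamma$ for some $\Gamma\in\mathcal C_F$.

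For one vertex and a function $\gamma(a,z)$, sum over $z$ the product measure that has $\gamma(\cdot,z)$ in the coordinate $r(z)$ and is uniform in the other coordinates. Tensor products give the general case.

Finally, let $\psi_v(a,c)$ equal $1$ if $a=c$ and $-1/(n_v-1)$ otherwise. It sums to zero in $a$.

**Lemma 3** *Let $(D,F)$ be a hedge, or let $D=F$ be connected. Suppose $\Gamma\in\mathcal C_D\otimes\mathcal M_{F\setminus D}$ has $d\Gamma=0$, and $\langle w,\Gamma\otimes g\rangle\ne0$ for some $g\in\mathcal M_{V\setminus F}$. Then $\theta$ is not identified. If the hidden vertices have no parents, the conclusion of Theorem 4 holds.*

*Proof:* **Matching diagonals.** Choose a child $v^+\in F$ for each $v\in F\setminus D$. Given a product $\bigotimes_{v\in F}g_v$ whose factors on $D$ are centered, consider

$$\prod_{v\in D}\hat g_v(a_v,z_v)\prod_{v\in F\setminus D}\hat g_v(z_{vv^+},z_v)\,\psi_v(a_v,z_{vv^+}).$$

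This function sums to zero in every $a_v$ and has the same diagonal as the product. By (∗),

$$d(\mathcal C_D\otimes\mathcal M_{F\setminus D})\subseteq d(\mathcal C_F).$$

Composing $d$ with a linear right inverse of $d:\mathcal C_F\to d(\mathcal C_F)$ gives a linear map $L:\mathcal C_D\otimes\mathcal M_{F\setminus D}\to\mathcal C_F$ with $dL=d$ and $L\Gamma=0$.

For a product $g_D$ of centered measures and a product law $P=\bigotimes_v P_v$, put

$$\Delta(P)=\big[(\mathrm{id}-L)(g_D\otimes P_{F\setminus D})\big]\otimes P_{V\setminus F}.$$

Then $d\Delta(P)=0$. Positive probability vectors span each $\mathcal M_v$, and $\Gamma=(\mathrm{id}-L)\Gamma$. So we can fix $g_D$ such that $\langle w,\Delta(P)\rangle\neq0$ for some $P$.

**Realizing the perturbation.** Take a model as in Theorem 4 with all parameters positive. Let $P^u=\bigotimes_vP_v^u$ be the law of $R$ given hidden values $u$. The quantity

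$$\kappa=\mathbb E\langle w,\Delta(P^U)\rangle$$

is a polynomial in the parameters. It is not identically zero, because $P^u$ may equal $P$ for all $u$. Hence $\kappa\ne0$ almost everywhere.

Expand $P^u_{F\setminus D}$ in point masses $\delta_r$ inside $L$. Write each $L(g_D\otimes\delta_r)$ as a sum of products of centered measures, and absorb the scalar $P^u_v(r_v)$ into the factor at $v$. This gives a finite sum

$$\Delta(P^u)=\sum_l\ \bigotimes_{v\in F_l}g^u_{lv}\otimes\bigotimes_{v\notin F_l}P_v^u,\qquad F_l\in\{D,F\},$$

where $g^u_{lv}\in\mathcal C_v$ depends on $u$ only through the hidden parents of $v$.

For each $l$, take a bidirected spanning tree of $F_l$. For each tree edge, append a new independent fair sign to a hidden parent of its two endpoints. Let $\sigma_{lv}$ be the product of the signs of tree $l$ at $v$.

For small $|t|$, choose numbers $\epsilon_{lv}$ of modulus $|t|^{1/|F_l|}$ with $\prod_{v\in F_l}\epsilon_{lv}=t$. Given the hidden variables, draw the $R_v$ independently from the probability vectors

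$$P_v^u+\sum_{l:\,v\in F_l}\epsilon_{lv}\sigma_{lv}g^u_{lv}.$$

Expand the product over $v$ and average over the signs. A term that uses index $l$ on a nonempty proper subset of $F_l$ vanishes, because some edge of tree $l$ has exactly one endpoint in that subset. All $F_l$ contain $D$, so a surviving term uses at most one index.

The law of $R$ is therefore exactly $Q+t\,\mathbb E\Delta(P^U)$. The observed distribution is unchanged, and the target is $\theta+t\kappa$.

**Arbitrary DAGs.** Apply the construction to the DAG with one hidden root for each bidirected edge of $\mathcal G$. Its models can be realized in any DAG with projection $\mathcal G$. Generate each root variable at a hidden vertex witnessing its edge, and let every hidden vertex pass on all its inputs. □

**Lemma 4** *For general state spaces, there is a finite problem with the same DAG, the same $A,Y,J$, the same four properties at every vertex, and nonconstant functions $\bar h_v$, such that non-identification of its target implies non-identification of $\theta$.*

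*Proof:* Fix a vertex and omit its index. Put

$$\nu(da,dc)=m(da)K(dc\mid a),\qquad \iota(da,dc)=m(da)\delta_a(dc).$$

The kernel is the identity exactly when $\nu=\iota$. It is affine exactly when

$$\nu-m\otimes mK=\lambda(\iota-m\otimes m)\tag{3}$$

for some $\lambda$, and constant exactly when (3) holds with $\lambda=0$.

Take a refining sequence of finite partitions generating the Borel sets. On the non-null cells of a partition, let $\bar K(C'\mid C)=\nu(C\times C')/m(C)$. By overlap this is a Markov kernel. Its properties are given by the same equations, restricted to products of cells.

An equation that holds for $K$ holds at every stage. Conversely, an equation that holds at infinitely many stages holds on a generating algebra, and so holds for $K$. Here $\lambda$ cannot vary with the stage, since $\iota-m\otimes m$ is nonzero as soon as there are two non-null cells.

Thus every sufficiently fine partition preserves the first three properties and their negations. It has two non-null cells if the vertex is binary, and at least three otherwise. By martingale convergence, the cell averages $\bar h_v$ of $h_v$ are eventually nonconstant. Fix such partitions, merging null cells into non-null ones.

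Given a finite model with response functions $\bar R_v$, draw independent $\xi_{v,C}\sim m_v(\cdot\mid C)$ and put

$$R_v(z)=\xi_{v,\bar R_v(\mathrm{cell}(z))}.$$

This model has the required densities, and its observed distribution is determined by that of the finite model. The cells of its variables obey (1) with the maps $\bar\varphi_v(C)=\mathrm{cell}(\varphi_v(\xi_{v,C}))$. These maps are independent of each other and of $\bar R$, and have kernels $\bar K_v$.

For $v\in Y$ the map $\varphi_v$ is the identity, so the $\xi_{v,C}$ are independent of all the cells. The two targets are therefore equal. □

### 6.3 C. Proofs

**Theorem 3 (sufficiency)** *Conditions (I)–(IV) imply (2) and identification of $p(Y(K))$.*

*Proof:* **Step 1: (IV) extends to every $E\subseteq B$.** Suppose a district $D$ of $\mathcal G_{Y^*_E}$ has a hedge $(D,F)$. If $T\supseteq D$ and $F\not\subseteq T$, then the district $D^+$ of $\mathcal G_T$ containing $D$ has the hedge $(D^+,D^+\cup F)$. Taking $T=Y^*$, condition (IV) gives $F\subseteq Y^*$.

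Since $D$ is a district, $F\not\subseteq Y^*_E$. The last vertex $i$ of $F\setminus Y^*_E$ has a child in $F\cap Y^*_E$. So either $i\in E$ or the edge to that child is dead. In both cases $i\in B$.

As $i\notin Y^*_E$, we have $Y^*_E\subseteq Y^*_{\{i\}}$. Taking $T=Y^*_{\{i\}}$ now contradicts (IV).

**Step 2: expansion.** Apply Lemma 2(b), with $Z_i$ drawn independently from $m_i$ for $i\notin Y^*$. Each response function is evaluated once, so

$$\theta=\mathbb E\int h(a_Y)\prod_{v\in Y^*}p_v(a_v\mid z_v,U)\prod_{i\in V}k_i(ds_i,dc_i\mid a_i)\,m_i(da_i).$$

Substituting $k_i=k_i^0+k_i^1$ for $i\in B$ gives one term for each $E\subseteq B$. All kernels have bounded total variation, so the integrals converge absolutely.

Fix $E$ and put $T=Y^*_E$. For $v\in Y^*\setminus T$, the margin of $k_v^E$ on the outputs read by $T$ does not depend on $a_v$. This is clear for $v\in E$. For $v\notin E$, every edge from $v$ into $T$ is dead. The claim then holds for $k_v$, and hence also for $k_v-k_v^0$ when $v\in B$.

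Remove the factors $p_v$, $v\in Y^*\setminus T$, in reverse order. When $v$ is reached, only vertices of $T$ still read its outputs. After the unread outputs are integrated out, $a_v$ occurs only in $p_v$, which integrates to one.

What remains is $\prod_{v\in T}p_v$, whose expectation factorizes over the districts of $\mathcal G_T$.

**Step 3: the assignments agree.** Let $D$ be a district of $\mathcal G_T$. It lies within one district of $\mathcal G_{Y^*}$. All children in $D$ of a vertex $i$ read the same value: this follows from (II), or from $s_i=c_i$ if $K_i$ is the identity.

Suppose also that $i\in D$ and that it has a child in $D$. If $i\notin B$, the value read is $s_i=a_i$, or is $c_i$ with $K_i$ the identity. If $i\in B$, the value read is $c_i$ by (II), and $c_i=a_i$ because $i\notin E$.

Thus $x^D$ is well defined and the factor for $D$ is $q_D(x^D)$. This proves (2).

**Step 4: identification.** Step 1 and Lemma 1 identify every $q_D$ in (2) almost everywhere. Under $|k_i^E|\,m_i$, each coordinate has a marginal dominated by $m_i$. This follows from overlap and from $\mu_i=m_iK_i-\lambda_im_i$. Since $x^D$ uses at most one coordinate from each vertex, null sets do not affect (2).

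The argument applies to every bounded $h$, so it identifies $p(Y(K))$. □

**Theorem 3 (necessity) and Theorem 4** *If one of (I)–(IV) fails, $\theta$ is not identified, and in the setting of Theorem 4 this is so at almost every parameter.*

*Proof:* By Lemma 4 we may take the state spaces finite. It suffices to verify the hypothesis of Lemma 3. We first assume (I), and treat its failure last.

**A product formula.** Apply Lemma 2(b) with $Z_v=R_v(z_v)$ at every vertex. For any $\Gamma\in\mathcal M_V$,

$$\langle w,\Gamma\rangle=\sum_{a,c}h(a_Y)\,\hat\Gamma\big((a_v,z_v)_v\big)\prod_iK_i(c_i\mid a_i),$$

where $z_{iv}=c_i$ for $v\in S$ and $z_{iv}=a_i$ otherwise.

Suppose $\hat\Gamma=\prod_i\tau_i$, where $\tau_i$ depends only on $a_i$ and on the arguments $z_{iv}$ of edges leaving $i$. Then

$$\langle w,\Gamma\rangle=\prod_i[\tau_i],\qquad[\tau_i]=\sum_{a_i,c_i}h_i(a_i)\,\tau_i\,K_i(c_i\mid a_i),\tag{4}$$

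with the convention $h_i=1$ outside $Y$.

Write $K_{iv}$ for $K_i$ if $v\in S$, and for the identity otherwise. An edge $i\to v$ is live exactly when $K_{iv}$ is nonconstant.

Call $T$ *admissible* if $Y\subseteq T\subseteq Y^*$ and each $i\in T\setminus Y$ has a live edge $i\to i'\in T$. For such $T$, define the *standard factors*:

- For $i\in Y$, let $\tau_i=\alpha_i(a_i)$, where $\sum\alpha_i=0$ and $\sum\alpha_ih_i=1$.
- For $i\in T\setminus Y$, let $\tau_i=\alpha_i(a_i)\beta_i(z_{ii'})$, where $\sum\alpha_i=0$ and $\sum\alpha_i\cdot(K_{ii'}\beta_i)=1$.
- For $i\notin T$, let $\tau_i=1/n_i$.

These choices are possible because $h_i$ and $K_{ii'}$ are nonconstant, and they give $[\tau_i]=1$ for all $i$.

Group each function of $z_{iv}$ with the vertex $v$. By (∗), $\prod_i\tau_i=\hat g$ for a product measure $g=\bigotimes_v g_v$ that is centered on $T$ and uniform elsewhere.

**Failure of (II) or (III).** Take $T=Y^*$. Let $i\in Y^*\setminus Y$ be the offending treatment and $D$ the relevant district. We replace only $\tau_i$. Unless stated otherwise, choose $a^\circ\ne c^\circ$ with $K_i(c^\circ\mid a^\circ)>0$.

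1. Suppose $i$ has children $v_0\in D\setminus S$ and $v_1\in D\cap S$. Put
$$\tau_i=\psi_i(a_i,a^\circ)\,\mathbb I(z_{iv_0}=a^\circ)\,\mathbb I(z_{iv_1}=c^\circ).$$
Then $[\tau_i]=K_i(c^\circ\mid a^\circ)$.

2. Suppose $i\in D$ has a child $v_1\in D\cap S$ and $K_i$ is not affine. There are distinct $a^\circ,a^\dagger,c^\circ$ with $K_i(c^\circ\mid a^\circ)\ne K_i(c^\circ\mid a^\dagger)$. Otherwise $K_i(c\mid a)=\mu(c)$ for all $a\neq c$, and the row sums would make $K_i$ affine. Put
$$\tau_i=\{\mathbb I(a_i=a^\circ)-\mathbb I(a_i=a^\dagger)\}\,\mathbb I(z_{iv_1}=c^\circ).$$
Then $[\tau_i]=K_i(c^\circ\mid a^\circ)-K_i(c^\circ\mid a^\dagger)$.

3. Suppose $i\in D$ is not binary and has children $v_1\in D\cap S$ and $v_0\in Y^*\setminus S$. Choose $a^\dagger\notin\{a^\circ,c^\circ\}$, and multiply the expression in case 2 by $\mathbb I(z_{iv_0}=a^\circ)$. Then $[\tau_i]=K_i(c^\circ\mid a^\circ)$.

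In each case $\tau_i$ sums to zero in $a_i$. We again obtain a product measure $g$ centered on $Y^*$, and $\langle w,g\rangle\ne0$ by (4).

The measure $\Gamma=\bigotimes_{v\in D}g_v$ has zero diagonal, because its factors require both $x_i=c^\circ$ and $x_i\ne c^\circ$. Lemma 3 applies with $F=D$.

**Failure of (IV), given (II).** Let $(D,F)$ be a hedge with $D$ a district of $\mathcal G_{Y^*_E}$. For $i\in F\setminus D$, choose a child $i^+\in F$ and put

$$\rho_i=\frac1{n_i}\sum_{a,c}\psi_i(a,c)K_{ii^+}(c\mid a)=\frac{\operatorname{tr}K_{ii^+}-1}{n_i-1}.$$

This is $0$ for a dead edge, and is $1$ only if $K_{ii^+}$ is the identity.

Let $T\supseteq D$ be admissible, with standard measure $g$, and write $g_F=\bigotimes_{v\in F}g_v$. By (∗), some $\Lambda\in\mathcal C_F$ has

$$\hat\Lambda=\hat g_F\prod_{i\in F\setminus T}\psi_i(a_i,z_{ii^+}).$$

Then $\Gamma=g_F-\Lambda$ lies in $\mathcal C_D\otimes\mathcal M_{F\setminus D}$ and has zero diagonal. By (4),

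$$\langle w,\Gamma\otimes g_{V\setminus F}\rangle=1-\prod_{i\in F\setminus T}\rho_i.$$

It remains to choose $T$ so that the product is not $1$.

If $F\not\subseteq Y^*$, take $T=Y^*$. The last $i\in F\setminus Y^*$ has $i^+\in Y^*$, so its edge is dead and the product is $0$.

If $F\subseteq Y^*$, consider the last $i\in F\setminus Y^*_E$. Either $i\to i^+$ is dead or $i\in E$. In the latter case $i\in B$, and $i^+\in S$ by (II). Either way $\rho_i\ne1$.

We may therefore let $j$ be the first vertex of $F\setminus Y^*_E$ with $\rho_j\neq1$, and take

$$T=Y^*_E\cup\{v\in Y^*:v\text{ is after }j\}.$$

This set is admissible by Lemma 2(a). The set $F\setminus T$ consists of $j$ and earlier vertices with $\rho=1$, so the product is $\rho_j\ne1$.

**Failure of (I).** Let $v$ be the last vertex of $S\cap N_0$. Since $N_1\cap J=\emptyset$, we have $v\notin J$. Hence $v$ has a child $v_0\in N_0$, and $v_0\notin S$ by the choice of $v$.

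If $v\in Y$, put $\ell=h_v$. Otherwise $K_v$ is nonconstant and $v$ has a child $v_1\in N_1$, which lies in $S$. In that case choose $\beta$ such that $\ell=K_v\beta$ is nonconstant. Fix $e_0,e_1$ with $\ell(e_0)\neq\ell(e_1)$.

*After $v$.* Let $T$ be the set of vertices of $Y^*$ after $v$. It does not meet $S\cap N_0$, so the arguments of Lemma 2 apply within $T$. Every vertex of $T\setminus Y$ has a live edge into $T$. Every $R_j$, $j\in T$, needs to be evaluated at only one input. Its input from a vertex $i$ at or before $v$ is $\tilde X_i$ if $j\in S$, and $X_i$ otherwise.

Give $T$ the centered product measure defined by the standard factors. Include the extra factor $\mathbb I(z_{vv_0}=e_0)$ and, if $v\notin Y$, the extra factor $\beta(z_{vv_1})$.

*Before $v$.* As $v$ is affected, there is a path $i_0\to\dots\to i_k=v$, $k\geq1$, such that $K_{i_0}$ is not the identity and the interior vertices lie outside $J$ and have identity kernels. Choose $a^\circ\ne t_0$ with $K_{i_0}(t_0\mid a^\circ)>0$, and fix $R_{i_0}\equiv a^\circ$.

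For $0<l<k$, choose $t_l$ with $h_{i_l}(t_l)\neq0$. Let $R_{i_l}$ return $t_l$ when its input from $i_{l-1}$ is $t_{l-1}$, and a fixed different value otherwise. Give every remaining vertex $j\notin T\cup\{v\}$ a constant response function, with a value at which $h_j\ne0$.

These point masses and the measure on $T$ define $g\in\mathcal M_{V\setminus\{v\}}$.

*At $v$.* For $\sigma,\sigma'\in\{0,1\}$, let $r^{\sigma\sigma'}$ return $e_{\sigma'}$ when its input from $i_{k-1}$ is $t_{k-1}$, and $e_\sigma$ otherwise. Put

$$\Gamma=\sum_{\sigma,\sigma'}(-1)^{\sigma+\sigma'}\delta_{r^{\sigma\sigma'}}.$$

At each input the output depends on only one of the two indices. So $\Gamma$ is centered and $\hat\Gamma=0$.

Fix $R_v=r^{\sigma\sigma'}$. Integrate over $R_T$ and average the shifts at and after $v$. As in (4), each standard factor contributes $1$, which leaves

$$\mathbb I(X_v=e_0)\,\ell(X'_v)\prod_{j\in Y\text{ before }v}h_j(X'_j).$$

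We always have $X_v=e_\sigma$. On the event $\varphi_{i_0}(a^\circ)=t_0$, we have $X'_v=e_{\sigma'}$, and the last product is a constant $\eta\ne0$. Off that event the expression does not depend on $\sigma'$, so it cancels in the alternating sum. Therefore

$$\langle w,\Gamma\otimes g\rangle=\eta\,K_{i_0}(t_0\mid a^\circ)\,\{\ell(e_0)-\ell(e_1)\}\ne0,$$

and Lemma 3 applies with $D=F=\{v\}$. □

Identification of $p(Y(K))$ implies identification of $\theta$, so the equivalence in Theorem 3 follows. The sets in (I)–(IV) are found by graph searches, and (IV) requires at most $|V|(|B|+1)$ tests of the kind in Lemma 1. This gives the polynomial bound.

**Theorems 1 and 2** *These are special cases of Theorem 3.*

*Proof:* If $H=\emptyset$, all connected sets are singletons. Then $B=\emptyset$, conditions (II)–(IV) hold, and (2) is the formula of Theorem 1.

If $J=\emptyset$, then $N_0=\emptyset$, and every child in $Y^*$ of a vertex with a non-identity kernel lies in $S$. So (I) and (II) hold, and (III) says that the kernels in $B$ are affine. Finally, $Y^*_E$ is the set of ancestors of $Y$ in $\mathcal G_{V\setminus(C\cup E)}$, so (IV) is the stated condition on the ID algorithm. □

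**Corollary 1** *The only affine shift functions are the identity, constants and the binary swap. For all others, the SIP criterion reduces to $B=\emptyset$.*

*Proof:* The three listed kinds are affine. Conversely, suppose $\delta_{f(a)}=\lambda\delta_a+\mu$ on a set of full measure. If $\lambda=0$, then $f$ is constant. Otherwise, for distinct $a,a'$ in this set,

$$\delta_{f(a)}-\delta_{f(a')}=\lambda(\delta_a-\delta_{a'}).$$

So either $\lambda=1$ and $f$ is the identity, or $\lambda=-1$ and $f(a)=a'$ for every $a'\neq a$. The latter forces the set to have two points and $f$ to be the swap.

If no $f_i$ is affine, then $C=\emptyset$ and the first condition of Theorem 2 says that $B=\emptyset$. The second then asks only that the ID algorithm succeed for $p(Y)$, which it always does. □
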